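# Statistical Functionals, Exceptional Values and the Jackknife

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual differentiability conditions for consistency of the jackknife variance estimator require smoothness of a functional $T$ at every distribution near the population $F$. We show that distributions whose values $T(G)$ form a small set can be ignored. For a continuous, locally asymptotically linear $T$ in $\mathbf R^d$ with nonsingular asymptotic covariance, the jackknife is weakly consistent if these exceptional values have volume $o_p(n^{-d/2})$. For convex M-estimators satisfying standard moment and nonsingularity conditions, it follows that the score need not be differentiable: mean square increments of order $o(|s-t|)$ suffice. For a bounded monotone location score and a bounded, continuous, positive density, the jackknife is weakly consistent if and only if the score is continuous. In the same setting a modulus of continuity $o(1/\log(1/h))$ gives strong consistency, and $o$ cannot be replaced by $O$.

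**Keywords:** Jackknife, influence curve, Fréchet differentiability, exceptional set, Brouwer's theorem, M-estimators.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution $F$ on a measurable space $\mathcal X$. A parameter $\theta=T(F)\in\mathbf R^d$ is estimated by $T(F_n)$, where $F_n$ is the empirical distribution. Write $Gf=\int f\,dG$. In regular problems there is an influence curve $\phi$ with $F\phi=0$ and

$$T(F_n)=\theta+F_n\phi+o_p(n^{-1/2}). \tag{1.1}$$

The asymptotic covariance matrix is then $\Sigma=F\phi\phi^\top$. Its jackknife estimator is

$$s_J^2=(n-1)\sum_{i=1}^n[T(F_{ni})-\bar T][T(F_{ni})-\bar T]^\top,\qquad \bar T=n^{-1}\sum_{i=1}^nT(F_{ni}),$$

where $F_{ni}$ is the empirical distribution with $X_i$ omitted. The sample median shows that (1.1) does not make $s_J^2$ consistent (Efron, 1982). More must be known about the remainder

$$R(H,G)=T(H)-T(G)-(H-G)\phi .$$

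Parr (1985), for the sup norm, and Shao (1988, Theorem 3.1), for a class of metrics $\rho$, proved strong consistency under uniform Fréchet differentiability:

$$R(H,G)=o(\rho(H,G))\quad\text{as }\rho(G,F)+\rho(H,F)\to0 . \tag{1.2}$$

Shao (1993) proved it under continuous Gâteaux differentiability, which for distribution functions on $\mathbf R$ requires

$$\sup_x|R(G+t(\delta_x-G),G)|=o(t)\quad\text{as }|t|+\|G-F\|_\infty\to0 . \tag{1.3}$$

See also Shao and Tu (1995, Theorem 2.3) and, for two samples, Steland and Chang (2017). Shao and Wu (1989) instead impose a mean square condition directly on the leave-one-out remainders. For M-estimators, Reeds (1978) and Shao (1988, Theorem 3.4) assume that the score is continuously differentiable in the parameter.

Conditions (1.2) and (1.3) concern every $G$ near $F$. Our main result, Theorem 3.1(i), allows smoothness to fail on a set of distributions whose image under $T$ has small volume. At those distributions only continuity and a locally uniform version of (1.1) are required. No Lipschitz condition or moment of $T(F_n)$ is needed. The conclusion is convergence in probability, and an example shows that almost sure convergence can fail under these hypotheses.

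Section 2 gives the conditions and verifies them in two cases. The first is (1.2) with an exceptional set of density zero, for a continuous, Fréchet differentiable $T$ and a suitable norm in which $F_n$ converges at rate $n^{-1/2}$. The second is convex M-estimation with a rough score, which includes $L_p$ regression and the spatial median under density and moment conditions. Section 3 proves consistency and shows that the conditions are sharp in several respects. It also gives strong consistency for some M-estimators that violate (1.3). The proofs for M-estimators are in Section 4.

## 2. Differentiability outside an exceptional set

The functional $T$ is defined on a convex set containing $F$ and all point masses, and $T(F_n)$ is measurable. We assume throughout that $F\phi=0$ and that $\Sigma$ is finite and nonsingular. Let $\|f\|=(F|f|^2)^{1/2}$, and let vol denote outer Lebesgue measure. Outer probability is used for nonmeasurable quantities.

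Whenever a metric $\rho$ appears below, $\rho(G,H)$ is a norm of $G-H$, and $\rho(\delta_x,F)\le b(x)$ for a measurable $b$ with $\|b\|<\infty$. The sup norm qualifies. So does the metric $\rho^*=\|\cdot\|_1+\|\cdot\|_\infty$ of Shao (1988) when $EX_1^2<\infty$.

**Definition 2.1.** $T$ is *approximately uniformly $\rho$-differentiable* at $F$ if the following hold.

(a) $R(G,F)=o(\rho(G,F))$ as $\rho(G,F)\to0$.

(b) Within some $\rho$-neighborhood of $F$, $T(\sum w_i\delta_{x_i})$ is continuous in the weights $w_i$ for each finite set of points $x_i$.

(c) There is a set $\mathbf N\subset\mathbf R^d$ with $\mathrm{vol}\{y\in\mathbf N:|y-\theta|\le r\}=o(r^d)$ as $r\to0$, such that (1.2) holds under the restriction $T(G)\notin\mathbf N$.

Uniform Fréchet differentiability is the case $\mathbf N=\emptyset$, in which (a) and (b) are automatic.

For M-estimators the exceptional set depends on the sample, so a wider notion is needed. Let $m=\lfloor n^{1/2}\rfloor$ and

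$$\mathbf F_n=\Big\{n^{-1}\sum_{i=1}^{n+m}w_i\delta_{X_i}:\ 0\le w_i\le1,\ \sum w_i=n,\ w_i=1\text{ for }i\le n-m\Big\}.$$

This polytope contains $F_n$. For $G\in\mathbf F_n$ we have $|(G-F_n)f|\le n^{-1}\sum_{n-m<i\le n+m}|f(X_i)|$, and therefore

$$E\sup_{G\in\mathbf F_n}|(G-F)f|\le3n^{-1/2}\|f\| . \tag{2.1}$$

Let $|H-G|$ denote the total variation measure. A *neighbor* of $G\in\mathbf F_n$ is an empirical distribution $H$ of $n$ or $n-1$ of the observations $X_1,\dots,X_{n+m}$ such that $|H-G|(\mathcal X)\le(2d+2)/n$.

Given a map $S_n:\mathbf F_n\to\mathbf R^d$, a number $\varepsilon>0$ and a measurable function $e\ge0$, call $G$ *$(\varepsilon,e)$-regular* if every neighbor $H$ satisfies

$$|T(H)-S_n(G)-(H-G)\phi|\le\int e\,d|H-G|+\varepsilon/n . \tag{2.2}$$

One normally takes $S_n=T$. Other choices are useful when $T$ is defined by a minimization problem whose solution is not unique.

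**Definition 2.2.** (i) $T$ is *regular in measure* if there are maps $S_n$, continuous on $\mathbf F_n$ with probability tending to one, with two properties. First,

$$\sup_{G\in\mathbf F_n}|S_n(G)-S_n(F_n)-(G-F_n)\phi|=o_p(n^{-1/2}). \tag{2.3}$$

Second, for each $\varepsilon>0$ there is a nonrandom $e$ with $\|e\|\le\varepsilon$ and

$$\mathrm{vol}\{S_n(G):G\in\mathbf F_n\text{ is not }(\varepsilon,e)\text{-regular}\}=o_p(n^{-d/2}). \tag{2.4}$$

(ii) $T$ is *strongly regular* if for each $\varepsilon>0$ there is a nonrandom $e$ with $\|e\|\le\varepsilon$ such that, almost surely, $n|R(F_{ni},F_n)|\le e(X_i)$ for all large $n$ and all $i\le n$.

Condition (2.4) restricts the volume of the exceptional values. It makes no assumption about the probability that $T(F_n)$ is one of them.

**Proposition 2.1.** (i) If $T$ is approximately uniformly $\rho$-differentiable at $F$ and $\rho(F_n,F)=O_p(n^{-1/2})$, then (1.1) holds and $T$ is regular in measure.

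(ii) $T$ is strongly regular if (1.3) holds, or if (1.2) holds and $\rho(F_n,F)\to0$ a.s.

**Proof.** (i) Take $S_n=T$. For finitely supported distributions, $\rho(H,G)\le\int b\,d|H-G|$. Thus $\sup_{\mathbf F_n}\rho(G,F)=O_p(n^{-1/2})$. Now (b) gives the continuity of $S_n$, and (a) gives (1.1) and (2.3). By (a) and (2.1), $T(\mathbf F_n)$ lies within $O_p(n^{-1/2})$ of $\theta$.

Since $\max_{i\le n+m}b(X_i)/n\to0$ a.s., all neighbors tend to $F$ uniformly, in probability. Put $e=\varepsilon b/(1+\|b\|)$. By (c), with probability tending to one, every $G\in\mathbf F_n$ with $T(G)\notin\mathbf N$ is $(\varepsilon,e)$-regular. The density condition on $\mathbf N$ gives (2.4).

(ii) Under (1.3), use $F_n=F_{ni}+(\delta_{X_i}-F_{ni})/n$ and take $e$ constant. Under (1.2), use $\rho(F_{ni},F_n)\le[b(X_i)+\rho(F_n,F)]/(n-1)$ and take $e$ to be a small multiple of $b+1$. □

**Example 2.1. Convex M-estimators.** Let $r(x,t)$ be finite, measurable in $x$ and convex in $t\in\mathbf R^d$, with a jointly measurable subgradient $\psi_t(x)$. For finitely supported $H$, let $T(H)$ be a minimizer of $r_H(t)=\int r(x,t)\,dH(x)$ whenever one exists. Any measurable choice is allowed. Put $\lambda(t)=F\psi_t$ and assume:

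**(M)** $\|\psi_t\|<\infty$ for $t$ near $\theta$, $\lambda(\theta)=0$, $F\psi_\theta\psi_\theta^\top$ is nonsingular, and there is a symmetric positive definite $\Gamma$ with $\lambda(s)-\lambda(t)=\Gamma(s-t)+o(|s-t|)$ as $s,t\to\theta$.

Under (M), (1.1) holds with $\phi=-\Gamma^{-1}\psi_\theta$ (Niemiro, 1992). The next result is proved in Section 4.

**Theorem 2.1.** Let $T$ be a convex M-functional satisfying (M).

(i) $T$ is regular in measure if

$$F|\psi_s-\psi_t|^2=o(|s-t|)\quad\text{as }s,t\to\theta. \tag{2.5}$$

(ii) $T$ is strongly regular if, for all $x$ and all $s,t$ near $\theta$,

$$|\psi_s(x)-\psi_t(x)|\le\omega(|s-t|)+M(x)|s-t|, \tag{2.6}$$

where $M\ge0$, $FM<\infty$, $\omega$ is nondecreasing and $\omega(h)\log(1/h)\to0$ as $h\to0$.

**Remarks.** (i) For the median of a continuous positive density, (2.5) holds with $O$ in place of $o$, and the jackknife is inconsistent.

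(ii) Condition (a) of Shao (1988, Theorem 3.4) implies (2.6) with $\omega=0$. His theorem also covers certain nonconvex losses, which Theorem 2.1 does not.

**Example 2.2. $L_p$ regression, $1<p<2$.** Let $y=z^\top\theta+\xi$, where $\xi$ is independent of $z$ and has a bounded density. Take $r=|y-z^\top t|^p/p$ and $\chi(a)=|a|^{p-1}\mathrm{sgn}\,a$. Assume that $E\chi(\xi)=0$, $E\chi^2(\xi)<\infty$, $E|z|^{2+p}<\infty$, and that $Ezz^\top$ is nonsingular.

The function $\mu(a)=E\chi(a-\xi)$ has the bounded, continuous, positive derivative $(p-1)E|a-\xi|^{p-2}$. Since $\chi$ is monotone and Hölder continuous,

$$E[\chi(a-\xi)-\chi(a'-\xi)]^2\le2|a-a'|^{p-1}|\mu(a)-\mu(a')|\le C|a-a'|^p .$$

Hence (M) and (2.5) hold. If $z$ is bounded, (2.6) holds as well.

Condition (1.3) fails even when $z\equiv1$. Indeed, at $G=(1-a)F+a\delta_\theta$, for arbitrarily small $a>0$, contamination of size $t$ moves $T$ by only $O(t^{1/(p-1)})=o(t)$.

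**Example 2.3. The spatial median.** Let $r(x,t)=|x-t|$ on $\mathbf R^d$ with $d\ge2$, and let $F$ have a bounded density. Then $\lambda'(t)=E[(I-\psi_t\psi_t^\top)(X_1)/|X_1-t|]$ is continuous and positive definite, and (M) holds. Moreover $|\psi_s(x)-\psi_t(x)|\le2\min(1,|s-t|/|x-t|)$, and $E|X_1-t|^{-3/2}$ is bounded in $t$. Thus $F|\psi_s-\psi_t|^2=O(|s-t|^{3/2})$, which gives (2.5).

## 3. The jackknife

For the empirical distribution $V$ of points $x_1,\dots,x_n$, let $V_i$ omit $x_i$, and define

$$Q(V)=\Big[(n-1)\sum_{i=1}^n|R(V_i,V)|^2\Big]^{1/2}.$$

**Theorem 3.1.** Assume that $\Sigma$ is finite and nonsingular.

(i) If $T$ is regular in measure, then $Q(F_n)\to_p0$ and $s_J^2\to_p\Sigma$.

(ii) If $T$ is strongly regular, then both limits hold almost surely.

The reduction to $Q$ and the proof of (ii) follow Parr (1985) and Shao (1988). The new assertion is (i). We construct a $d$-dimensional cube of reweighted samples whose image under $S_n$ covers almost a full cube. The regular part of each unit cell can cover only about one unit of volume, so almost all cells contain regular points. The use of Brouwer's theorem for covering is borrowed from proofs of the change of variables formula (Rudin, 1987, Lemma 7.23). The construction is also related to the stratification method of Davydov, Lifshits and Smorodina (1998).

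**Proof.** Let $\hat\Sigma$ be the sample covariance matrix of $\phi(X_1),\dots,\phi(X_n)$. Since $F_{ni}-F_n=(F_n-\delta_{X_i})/(n-1)$, the triangle inequality gives

$$|(a^\top s_J^2a)^{1/2}-(a^\top\hat\Sigma a)^{1/2}|\le Q(F_n)$$

for every unit vector $a$. As $\hat\Sigma\to\Sigma$ a.s., it suffices to treat $Q(F_n)$. Under (ii), eventually $Q^2(F_n)\le F_ne^2$, and $F_ne^2\to\|e\|^2\le\varepsilon^2$ a.s. This proves (ii). We prove (i) in four steps.

*Step 1. A cube of reweighted samples.* Since $\Sigma$ is nonsingular, the support of $\phi(X_1)$ contains affinely independent points $a_0,\dots,a_d$. The hypotheses and conclusions are preserved when an invertible linear map is applied to $T$, $S_n$ and $\phi$. We may therefore assume that $a_j-a_0$ is the $j$th coordinate vector.

Fix $0<\eta<1/(10d)$, and put

$$p=\min_jF\{|\phi-a_j|<\eta\}>0,\qquad\varepsilon=\eta(p/2)^{1/2}.$$

Take $e$ from (2.4). The sets $A_j=\{|\phi-a_j|<\eta,\ e\le\eta\}$, $0\le j\le d$, are disjoint, and Chebyshev's inequality gives $F(A_j)\ge p/2$. Let $A_{d+1}$ be the complement of their union, and let $q$ be the least positive number among $F(A_0),\dots,F(A_{d+1})$. Set

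$$k=\lfloor\eta(qn)^{1/2}\rfloor\le m,\qquad \ell=\lfloor pk/(2d)\rfloor .$$

Then $\ell$ is of exact order $n^{1/2}$.

Label each index $n-k<i\le n+k$ by the set $A_j$ containing $X_i$. Let $\Omega_n$ be the event that each of the labels $0,\dots,d$ occurs at least $d\ell$ times. By the law of large numbers, $P(\Omega_n)\to1$. On $\Omega_n$, choose distinct indices $\alpha(j,l)$ with label $0$ and $\beta(j,l)$ with label $j$, for $1\le j\le d$ and $1\le l\le\ell$. Give weight one to half of the remaining $2k-2d\ell$ labelled indices, and weight zero to the other half. All these choices are to depend on the labels only. Give weight one to $i\le n-k$ and weight zero to $i>n+k$.

For $z\in[0,\ell]^d$, complete the weights by

$$w_{\beta(j,l)}=\min\{1,(z_j-l+1)_+\},\qquad w_{\alpha(j,l)}=1-w_{\beta(j,l)} .$$

This defines a continuous map $z\mapsto G_z\in\mathbf F_n$. For integer $z$, $G_z$ is the empirical distribution of $n$ observations. Increasing $z_j$ by $h$ moves mass $h/n$ from $A_0$ to $A_j$. Hence, with $D=\sum_j|z_j-z_j'|$,

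$$n|G_z-G_{z'}|(\mathcal X)\le2D,\qquad n\int e\,d|G_z-G_{z'}|\le2\eta D,\qquad|n(G_z-G_{z'})\phi-(z-z')|\le2\eta D. \tag{3.1}$$

*Step 2. The image covers a cube.* Let $\Phi(z)=n[S_n(G_z)-S_n(G_0)]$. Call $z$ regular if $G_z$ is $(\varepsilon,e)$-regular. By (2.3), (2.4) and (3.1), with probability tending to one, $\Phi$ is continuous and

$$\sup_z|\Phi(z)-z|\le3d\eta\ell,\qquad\mathrm{vol}\{\Phi(z):z\text{ is not regular}\}\le\eta\ell^d .$$

Work on this event. If $y\in[3d\eta\ell,\ \ell-3d\eta\ell]^d$, the map $z\mapsto y+z-\Phi(z)$ sends $[0,\ell]^d$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(z)=y$. Therefore

$$\mathrm{vol}\{\Phi(z):z\text{ is regular}\}\ge[(1-6d\eta)^d-\eta]\ell^d . \tag{3.2}$$

*Step 3. Most vertices have small $Q$.* Call $v\in\{0,\dots,\ell-1\}^d$ good if the cell $v+[0,1]^d$ contains a regular point $z$. By (3.1), $V=G_v$ and all the $V_i$ are neighbors of such a $G_z$.

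Apply (2.2) with $H=V$ and use (3.1). The vector $\Phi(z)-(z-v)$ is within $5d\eta$ of $n[T(V)-S_n(G_0)]$, which does not depend on $z$. The regular points of one cell are thus mapped into a cube of side $1+10d\eta$. By (3.2), the proportion of good vertices is at least

$$\frac{(1-6d\eta)^d-\eta}{(1+10d\eta)^d}\ge1-C_d\eta,$$

where $C_d$ depends only on $d$.

For a good vertex, subtract the expansions (2.2) for $H=V_i$ and $H=V$. This gives

$$|R(V_i,V)|\le\int e\,d|V_i-V|+2\int e\,d|V-G_z|+\frac{2\varepsilon}n\le\frac{e(x_i)+Ve}{n-1}+\frac{6d\eta}n .$$

Consequently

$$Q(V)\le3(Ve^2)^{1/2}+6d\eta . \tag{3.3}$$

Inequality (3.3) is a measurable, symmetric property of the $n$ points of $V$ alone. We have shown that

$$\ell^{-d}\sum_vP\{\Omega_n,\ G_v\text{ satisfies (3.3)}\}\ge1-C_d\eta-o(1). \tag{3.4}$$

*Step 4. Each vertex is nearly an i.i.d. sample.* Given the labels, $G_v$ is the empirical distribution of $n$ independent points. Of these, $n-k$ have law $F$. The other $k$ have laws $F(\cdot\mid A_j)$, whose densities with respect to $F$ are at most $1/q$.

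Consider $N-1$ independent points with law $F$ and one more with density $g\le1/q$. After a random permutation, their density with respect to $F^N$ is $N^{-1}\sum g(x_i)$. By the Cauchy–Schwarz inequality, its $L_1$ distance from $1$ is at most $(qN)^{-1/2}$. Replacing the special point by a point with law $F$ therefore changes the probability of a symmetric event by at most $\frac12(qN)^{-1/2}$.

Replace the $k$ special points one at a time, conditioning on those not yet replaced. At each stage $N\ge n/2$, so the total change is at most $k(qn)^{-1/2}\le\eta$. By (3.4), $F_n$ satisfies (3.3) with probability at least $1-(C_d+1)\eta-o(1)$. Since $F_ne^2\to\|e\|^2\le\eta^2$ a.s.,

$$\limsup_nP\{Q(F_n)>(6d+4)\eta\}\le(C_d+1)\eta .$$

Letting $\eta\to0$ proves (i). □

Proposition 2.1 and Theorem 2.1 now give the following two results.

**Corollary 3.1.** If $T$ is approximately uniformly $\rho$-differentiable at $F$, $\rho(F_n,F)=O_p(n^{-1/2})$, and $\Sigma$ is finite and nonsingular, then $s_J^2\to_p\Sigma$ and

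$$n^{1/2}(s_J^2)^{-1/2}[T(F_n)-\theta]\to_dN(0,I).$$

**Corollary 3.2.** For a convex M-functional satisfying (M), $s_J^2\to_p\Sigma$ under (2.5), and $s_J^2\to\Sigma$ a.s. under (2.6).

**Example 3.1. Density zero cannot be replaced by small density.** Let $F$ be uniform on $\mathcal X=\{-1,1\}$, and let $\rho$ be the distance between means. Fix $0<\eta<1$, and put $I_k=[2^{-k},(1+\eta)2^{-k}]$ and $\mathbf N=\bigcup_{k\ge1}I_k$. The upper density of $\mathbf N$ at $0$ is at most $\eta$.

On the middle half of $I_k$, let $u$ consist of $k$ equal triangular teeth with slopes $\pm1$. Elsewhere let $u=0$. Put $g(y)=y+u(y)$ and $T(G)=g(\int x\,dG)$. Then $g$ maps each $I_k$ onto itself, and $|u(z)-u(y)|\le|z-y|/k$ for $y\notin\mathbf N$ and $z\in I_k$. Thus Definition 2.1 holds with $\phi(x)=x$, except for the density condition.

The function $g$ is constant on each of $k$ subintervals of $I_k$, with total length $\eta2^{-k}/4$. For $n=4^k$, the Berry–Esseen theorem shows that, with probability bounded away from zero, the sample mean lies in one of them at distance more than $2/(n-1)$ from its ends. On this event $s_J^2=0$, although $\Sigma=1$.

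For location estimators the conditions can be made exact. Let $\chi$ be bounded and nondecreasing with $\chi(-\infty)<0<\chi(\infty)$. Take $r(x,t)=\int_0^{t-x}\chi(a)\,da$ and $\psi_t(x)=\chi(t-x)$. If $F$ has a bounded, continuous, everywhere positive density $f$, then $\lambda'(t)=\int f(t-a)\,d\chi(a)$ is continuous and positive. Hence (M) holds, and the asymptotic variance is $\sigma^2=F\psi_\theta^2/[\lambda'(\theta)]^2>0$. Let $\omega_\chi$ be the modulus of continuity of $\chi$.

**Theorem 3.2.** Let $F$ and $\chi$ be as in the preceding paragraph.

(i) $s_J^2\to_p\sigma^2$ if and only if $\chi$ is continuous. If $\chi$ has a jump, then $\liminf_nP\{s_J^2\le\delta^2\}>0$ for every $\delta>0$.

(ii) If $\omega_\chi(h)=o(1/\log(1/h))$ as $h\to0$, then $s_J^2\to\sigma^2$ a.s.

(iii) For every such $F$ there is a $\chi$ with $\omega_\chi(h)=O(1/\log(1/h))$ for which $s_J^2$ does not converge to $\sigma^2$ almost surely.

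The proof is in Section 4. The functional in (iii) is regular in measure, so the mode of convergence in Theorem 3.1(i) cannot be strengthened to almost sure convergence. This functional is also outside the scope of every strong consistency theorem, including that of Shao (1988) for any choice of metric.

## 4. Proofs

Convexity allows bounds on a finite set to be extended to a ball, as in Niemiro (1992) and Hjort and Pollard (1993). We use the following form of this device, in which $|\Gamma|$ is the operator norm.

**Lemma 4.1.** Let $\Psi$ be a subgradient selection of a finite convex function on $\mathbf R^d$, and let $\Gamma$ be a matrix. Let $0<\kappa\le1/3$, and let $U$ be a finite $\kappa$-net in $\{|u|\le2\}$. Suppose that $|\Psi(y+hu)-\Psi(y)-h\Gamma u|\le D$ for all $u\in U$. Then every subgradient $p$ at a point $t$ with $|t-y|\le h$ satisfies

$$|p-\Psi(y)-\Gamma(t-y)|\le3D+9\kappa h|\Gamma| .$$

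**Proof.** Suppose $\xi=p-\Psi(y)-\Gamma(t-y)\ne0$. Choose $s\in y+hU$ within $\kappa h$ of $t+2\kappa h\xi/|\xi|$. Then $\xi^\top(s-t)\ge\kappa h|\xi|$ and $|s-t|\le3\kappa h$. Monotonicity gives $(\Psi(s)-p)^\top(s-t)\ge0$. Hence $\kappa h|\xi|\le3\kappa h(D+3\kappa h|\Gamma|)$. □

**Proof of Theorem 2.1.** Let $S_n(G)$ be the minimizer of $r_G(t)+n^{-2}|t-\theta|^2$. By strong convexity it exists, is unique, and is continuous on $\mathbf F_n$.

Fix a sufficiently small $\kappa>0$ and a net $U$ as in Lemma 4.1. Constants denoted by $C$ depend only on $\Gamma$. By the lemma with the zero matrix,

$$\beta_\delta(x)=3\max_{u\in U}|\psi_{\theta+\delta u}(x)-\psi_\theta(x)|\ \ge\ \sup_{|t-\theta|\le\delta}|\psi_t(x)-\psi_\theta(x)| .$$

We have $\|\beta_\delta\|\to0$ as $\delta\to0$. Under (2.5) this is immediate. Under (2.6) it follows by dominated convergence, since $\beta_\delta\le3\beta_{\delta_0}$ when $2\delta\le\delta_0$.

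Let $\alpha$ be the least eigenvalue of $\Gamma$. We use the following fact twice.

(∗) Suppose a finite convex function has, at each $t$ with $|t-t^*|=\varrho$, a subgradient $p$ with $|p-\Gamma(t-t^*)|<\alpha\varrho$. Then it has a minimizer, and all its minimizers are within $\varrho$ of $t^*$.

This holds because $p^\top(t-t^*)>0$ on the sphere.

*A local expansion.* Put $\delta_n=n^{-1/4}$ and

$$\Delta(G,y)=\max_{h,u}h^{-1}|(G-F)(\psi_{y+hu}-\psi_y)|,$$

where $u\in U$ and $h=2^j/n\le2\delta_n$, $j=0,1,\dots$. Suppose that $G\in\mathbf F_n$, $|y-\theta|\le\delta_n$ and $\Delta(G,y)\le\kappa$. For large $n$, (M) shows that Lemma 4.1 applies to $\Psi(t)=G\psi_t$ with $D=2\kappa h$, for each of these $h$. Choose the smallest $h\ge|t-y|$. Then

$$|p-G\psi_y-\Gamma(t-y)|\le C\kappa(|t-y|+1/n) \tag{4.1}$$

for $|t-y|\le\delta_n$ and every subgradient $p$ of $r_G$ at $t$. We draw two consequences.

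*First consequence.* If $\Delta(G,\theta)\le\kappa$ and $|G\phi|\le\delta_n/4$, then

$$|S_n(G)-\theta-G\phi|\le C\kappa(|G\phi|+1/n). \tag{4.2}$$

To see this, put $t^*=\theta+G\phi$, so that $G\psi_\theta+\Gamma(t-\theta)=\Gamma(t-t^*)$. For large $n$, the penalty changes a subgradient by at most $\kappa|t-\theta|$. By (4.1), the penalized subgradient differs from $\Gamma(t-t^*)$ by at most $C\kappa(|t-t^*|+|G\phi|+1/n)$. Taking $C\kappa\le\alpha/2$, apply (∗) with $\varrho=3C\kappa(|G\phi|+1/n)/\alpha$. For small $\kappa$ this sphere lies within $\delta_n$ of $\theta$, as required.

*Second consequence.* Fix a small $\delta>0$. Almost surely, the following holds for all large $n$. If $|y-\theta|\le\delta_n$, $\Delta(G,y)\le\kappa$ and $|S_n(G)-y|\le1/n$, then every neighbor $H$ of $G$ satisfies

$$|T(H)-S_n(G)-(H-G)\phi|\le C\int(\kappa|\phi|+\beta_\delta)\,d|H-G|+C\kappa/n . \tag{4.3}$$

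To prove this, put $s=S_n(G)$. The vector $-2n^{-2}(s-\theta)$ is a subgradient of $r_G$ at $s$. Using (4.1) at $s$ and at $t$ gives

$$|G\psi_t-\Gamma(t-s)|\le C\kappa(|t-s|+1/n)\qquad\text{for }|t-s|\le\delta_n/2 .$$

Let $t^*=s+(H-G)\phi$, so that $(H-G)\psi_\theta=-\Gamma(t^*-s)$. For the same $t$ we obtain

$$|H\psi_t-\Gamma(t-t^*)|\le C\kappa|t-t^*|+D,\qquad D=\int(C\kappa|\phi|+\beta_\delta)\,d|H-G|+C\kappa/n .$$

Square integrability implies $\max_{i\le n+m}(|\phi|+\beta_\delta)(X_i)=o(n^{1/2})$ a.s. Thus $D$ and $|t^*-s|$ are $o(n^{-1/2})$, uniformly in $G$ and $H$. We may therefore apply (∗) with $\varrho=3D/\alpha$, which proves (4.3).

Given $\varepsilon>0$, choose $\kappa$ and then $\delta$ so that $C\kappa\le\varepsilon$ and $e=C(\kappa|\phi|+\beta_\delta)$ has $\|e\|\le\varepsilon$. Then (4.3) says that $G$ is $(\varepsilon,e)$-regular.

(i) By (2.1) and (2.5), uniformly in $|y-\theta|\le\delta_n$,

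$$E\sup_{G\in\mathbf F_n}\Delta(G,y)\le o(1)\sum_h(nh)^{-1/2}\le o(1)\sum_{j\ge0}2^{-j/2}\to0 . \tag{4.4}$$

The supremum is attained at a vertex of the weight polytope, so it is jointly measurable in the sample and $y$. By (2.1), $\sup_{\mathbf F_n}|G\phi|=O_p(n^{-1/2})$. Since $\kappa$ can be arbitrarily small, (4.2) and (4.4) give

$$\sup_{G\in\mathbf F_n}|S_n(G)-\theta-G\phi|=o_p(n^{-1/2}).$$

This proves (2.3) and shows that $S_n(\mathbf F_n)$ lies within $O_p(n^{-1/2})$ of $\theta$.

Now apply (4.3) with $y=S_n(G)$. With probability tending to one, the set in (2.4) is contained in $\{y:\sup_G\Delta(G,y)>\kappa\}$. By (4.4), Markov's inequality and Fubini's theorem, the part of this set within $Kn^{-1/2}$ of $\theta$ has expected volume $o(n^{-d/2})$, for each fixed $K$. This proves (2.4).

(ii) We first show that there is a constant $c_0$ with

$$F|\psi_t-\psi_y|\le c_0|t-y|\quad\text{for }t,y\text{ near }\theta. \tag{4.5}$$

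Put $h=|t-y|$. The function $g(s)=r(x,s)-r(x,y)-\psi_y(x)^\top(s-y)$ is nonnegative and convex, and it has subgradient $\xi=\psi_t(x)-\psi_y(x)$ at $t$. If $\xi\ne0$, then $h|\xi|\le g(t+h\xi/|\xi|)$, and the argument of $g$ lies in the cube $y+[-2h,2h]^d$. Hence in all cases

$$h|\xi|\le\sum_{v\in\{-1,1\}^d}g(y+2hv)\le2h\sum_vv^\top[\psi_{y+2hv}(x)-\psi_y(x)] .$$

Integration gives (4.5), because $\lambda$ is Lipschitz near $\theta$.

Choose $K>0$ with $F(M-K)_+\le\kappa/16$. For $f=\psi_{y+hu}-\psi_y$, let $\tilde f$ be its pointwise projection onto the ball of radius $\omega(2h)+2Kh$ about zero. By (2.6), $|f-\tilde f|\le2h(M-K)_+$. The strong law then shows that almost surely, for large $n$,

$$|(F_n-F)(f-\tilde f)|\le\kappa h/2$$

simultaneously for all $|y-\theta|\le\delta_n$ and all $h,u$ in the definition of $\Delta$.

Put $w_n=\omega(4\delta_n)+4K\delta_n=o(1/\log n)$. Then $|\tilde f|\le w_n$, and (4.5) gives $F|\tilde f|^2\le2c_0hw_n$. Bernstein's inequality, applied to each coordinate, yields

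$$P\{|(F_n-F)\tilde f|>\kappa h/2\}\le2d\exp(-cnh/w_n)\le2d\exp(-c/w_n)$$

for a constant $c>0$. This decreases faster than every power of $n$. There are polynomially many triples $(y,h,u)$ with $y\in\theta+(nd)^{-1}\mathbf Z^d$ and $|y-\theta|\le\delta_n$. By the Borel–Cantelli lemma, almost surely $\Delta(F_n,y)\le\kappa$ at all these grid points for large $n$.

The law of the iterated logarithm gives $|F_n\phi|=o(\delta_n)$ a.s. By (4.2), $S_n(F_n)$ is eventually within $\delta_n/2$ of $\theta$, and hence within $1/n$ of one of the grid points. By (4.3), $F_n$ is eventually $(\varepsilon,e)$-regular. Subtracting the expansions (2.2) for $H=F_{ni}$ and $H=F_n$ gives, for large $n$,

$$n|R(F_{ni},F_n)|\le2e(X_i)+2F_ne+2\varepsilon\le2e(X_i)+6\varepsilon .$$

Since $\|2e+6\varepsilon\|\le8\varepsilon$, $T$ is strongly regular. □

**Proof of Theorem 3.2.** A bounded, monotone, continuous $\chi$ is uniformly continuous, and

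$$F(\psi_s-\psi_t)^2\le\omega_\chi(|s-t|)\,|\lambda(s)-\lambda(t)|=o(|s-t|).$$

Corollary 3.2 therefore gives the sufficiency in (i). It also gives (ii).

For the negative assertions, let $Z_n(t)=\sum_{i\le n}\chi(t-X_i)$ and $B=\sup|\chi|$. We use the implication

$$Z_n(t-h)<-B\ \text{ and }\ Z_n(t+h)>B\quad\Longrightarrow\quad s_J^2\le n^2h^2 . \tag{4.6}$$

It holds because $T(F_n)$ and all the $T(F_{ni})$ then lie in $[t-h,t+h]$. Note also that the variance of $\chi(t-X_1)$ is bounded away from zero for $t$ near $\theta$. The Berry–Esseen theorem thus applies uniformly in such $t$.

*Necessity in* (i). Let $\chi$ have a jump of size $J>0$ at $a$, and put $\mu=[\chi(a+)+\chi(a-)]/2$. Fix $\delta>0$ and an integer $K$ with $KJ/2>B$. For each $K$-element set $I\subset\{1,\dots,n\}$, define

$$\tau_I=\inf\Big\{t:\sum_{i\le n,\ i\notin I}\chi(t-X_i)+K\mu\ge0\Big\}.$$

By Chebyshev's inequality there is a constant $M$ such that $P\{|\tau_I-\theta|\le Mn^{-1/2}\}\ge1/2$ for large $n$. Let $A_I$ be the event that $|\tau_I-\theta|\le Mn^{-1/2}$ and $|X_i+a-\tau_I|<\delta/n$ for all $i\in I$. On $A_I$,

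$$Z_n(\tau_I-\delta/n)\le-KJ/2,\qquad Z_n(\tau_I+\delta/n)\ge KJ/2 .$$

Hence $s_J^2\le\delta^2$ on $A_I$, by (4.6). Put $N=\sum_I1_{A_I}$. The observations indexed by $I$ are independent of $\tau_I$, and $f$ is bounded below near $\theta-a$. So $P(A_I)\ge cn^{-K}$ for some $c>0$, and $\liminf EN>0$.

We next bound $EN^2$. Let $I\cup I'$ have $L\le2K$ elements, fix $i_0\in I$, and put

$$W(t)=\sum_{i\le n,\ i\notin I\cup I'}\chi(t-X_i).$$

On $A_I\cap A_{I'}$, both $\tau_I$ and $\tau_{I'}$ are within $\delta/n$ of $T(F_n)$. Therefore $|X_i-X_{i_0}|\le4\delta/n$ for $i\in I\cup I'$, and $X_{i_0}+a$ belongs to the interval

$$\{y:\ |y-\theta|\le2Mn^{-1/2},\ W(y-2\delta/n)\le LB,\ W(y+2\delta/n)\ge-LB\}.$$

This interval depends only on the observations outside $I\cup I'$. Since $W$ is monotone, its length is at most

$$4\delta/n+\mathrm{vol}\{t:|t-\theta|\le2Mn^{-1/2},\ |W(t)|\le LB\}.$$

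The Berry–Esseen theorem gives $P\{|W(t)|\le LB\}=O(n^{-1/2})$ uniformly in these $t$. The expected length is thus $O(1/n)$. As $f$ is bounded, $P(A_I\cap A_{I'})=O(n^{-L})$. There are $O(n^L)$ pairs whose union has $L$ elements, so $EN^2=O(1)$. It follows that

$$P\{s_J^2\le\delta^2\}\ge P\{N>0\}\ge(EN)^2/EN^2$$

is bounded away from zero for large $n$.

(iii) Let $\gamma\ge2$ and $\ell_k=\exp[-\gamma(2^k-1)]$. Construct a Cantor set in $[0,1]$ by replacing each interval of level $k$, which has length $\ell_k$, by its two end intervals of length $\ell_{k+1}$. Let $\chi$ be the corresponding Cantor function, scaled to increase from $-1$ to $1$. It increases by $2^{1-k}$ on each interval of level $k$.

If $\ell_{k+1}<h\le\ell_k$, an interval of length $h$ meets at most two intervals of level $k$. Hence $\omega_\chi(h)\log(1/h)\le8\gamma$.

Let $\nu$ be the median of $F$. For every $\gamma$,

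$$\theta\in[\nu,\nu+1],\qquad F\psi_\theta^2\ge P\{|X_1-\nu|>1\},\qquad\lambda'(\theta)\le2\sup f .$$

We can therefore fix $\delta\in(0,1)$ such that $16\delta^2<\sigma^2$ for every $\gamma$. Let $f_0$ be the minimum of $f$ on $[\nu-2,\nu+2]$, and put $q=1-\exp(-f_0\delta/4)$. Now choose $\gamma\ge2$ with $\gamma>16\log(1/q)$.

For large $k$, let $n=\lfloor\delta/(2\ell_k)\rfloor$, so that $\log n=\gamma2^k+O(1)$. Put $s_l=\theta+l\delta/n$, and consider the cells $[s_l,s_{l+1}]$ for $0\le l<4\lfloor n^{1/4}\rfloor$. Call cell $l$ *full* if, for every left endpoint $a$ of level $k$, the interval

$$[s_l-a,\ s_l-a+\delta/(2n)] \tag{4.7}$$

contains one of $X_1,\dots,X_n$. If $X_i$ lies in (4.7), then $t-X_i$ traverses $[a,a+\ell_k]$ as $t$ traverses the cell. Thus every $Z_j$ with $j\ge n$ increases by at least $2$ across a full cell.

Distinct endpoints $a$ are at least $\ell_{k-1}/2\ge\ell_k^{1/2}/2$ apart, and the last quantity is of order $n^{-1/2}$. The cells together have length $O(n^{-3/4})$. So the intervals (4.7) are disjoint for large $k$.

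Take an independent Poisson variable $N$ with mean $n/2$. The intervals (4.7) are occupied by $X_1,\dots,X_N$ independently, each with probability at least $q$. Divide the cells into consecutive blocks of four. The choice of $\gamma$ gives $n^{1/4}q^{4\cdot2^k}\to\infty$, and $P\{N\le n\}\to1$. Hence, with probability tending to one, some block consists of four full cells.

Let $t$ be the midpoint of the first such block. It is a function of $X_1,\dots,X_n$ and lies in $[\theta,\theta+n^{-1/2}]$. By monotonicity and Chebyshev's inequality, there is a constant $M$ such that, with probability at least $1/2$, $t$ exists and $|Z_n(t)|\le Mn^{1/2}$.

Condition on $X_1,\dots,X_n$ in this event. The increment $Z_{2n}(t)-Z_n(t)$ is a sum of $n$ i.i.d. terms with total mean $O(n^{1/2})$. By the Berry–Esseen theorem there is a $c>0$ such that it exceeds $Mn^{1/2}$ with probability at least $c$, and falls below $-Mn^{1/2}$ with probability at least $c$. The steps of $Z_j(t)$ have size at most one. So with conditional probability at least $c$ there is a $j\in[n,2n]$ with $|Z_j(t)|\le1$.

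For this $j$, the four full cells give $Z_j(t-2\delta/n)\le-3$ and $Z_j(t+2\delta/n)\ge3$. By (4.6), the jackknife estimator at sample size $j$ is at most $16\delta^2<\sigma^2$. This event has probability at least $c/2$ for every large $k$. By Fatou's lemma, it occurs for infinitely many $k$ with probability at least $c/2$. □
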